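# A Short Convergence Proof for the Model Function Choice of the Regularization Parameter in L¹ Data Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Clason, Jin, and Kunisch that their model function iteration for $L^1$ data fitting with a quadratic penalty converges locally to a regular attractor of the balancing equation. Each step multiplies the error by $1-\omega\theta$, where $0<\omega<2$ and $0<\theta\le1$, and convergence follows by continuity. As in the original analysis, the inner minimization problems are assumed to be solved exactly. The proof applies to every model function constant $b\ge\|y^\delta\|_{L^1}$. It gives convergence from every point of any interval, centered at the attractor, on which the defining sign condition holds.

**Key words.** $L^1$ data fitting, regularization parameter, balancing principle, model function, fixed point iteration

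**AMS subject classifications.** 65J20, 65J22, 47H10

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain, let $K:L^2(\Omega)\to L^2(\Omega)$ be linear and bounded, and let $y^\delta\in L^2(\Omega)$. When $y^\delta$ contains impulsive noise, a robust approximate solution of $Kx=y^\delta$ is obtained by minimizing

$$
\mathcal J_\alpha(x)=\|Kx-y^\delta\|_{L^1}+\frac\alpha2\|x\|_{L^2}^2 .
$$

Clason, Jin, and Kunisch [4] select $\alpha>0$, without knowledge of the noise level, by balancing the two terms. They solve the balancing equation by a fixed point iteration based on a rational model of the value function. Their main result on this iteration, [4, Thm. 4.3], states that it converges when started just below a *regular attractor*, that is, a solution at which the residual changes sign from negative to positive.

Model functions go back to Ito and Kunisch [10] and were developed in, e.g., [12, 11]. Balancing rules have also been studied for total variation restoration [5], nonlinear parameter identification [3], and general nonsmooth functionals [9]. For other parameter iterations, convergence has been derived from monotonicity of the iterates [2] or from nonexpansiveness of the update [7]. The difficulty with the iteration of [4] is that it can overshoot its limit.

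The only proof of the theorem known to us is the original one. It writes the iteration as a relaxation of a monotone map $T$ and studies the auxiliary sequence $T^k(\alpha_0)$ [4, Lemmas 4.4, 4.5, and 4.8]. It then establishes a separate result for each sign of the initial residual [4, Thms. 4.9 and 4.10]. Finally, it locates the next solution of the balancing equation by means of [4, Lemma 4.2], bounds the overshoot, and distinguishes cases according to whether an overshoot occurs.

Our contributions are the following. First, we replace this chain by one identity, which shows that the distance to the attractor decreases from either side. Second, we show that the relaxation factor is automatically less than $2$. This makes the neighborhood of convergence explicit. It also weakens the assumption $b>\sigma\|y^\delta\|_{L^1}$ of [4, sect. 4.1.3], where $\sigma>1$ is the balancing weight, to $b\ge\|y^\delta\|_{L^1}$. The weaker condition includes the value used in the experiments of [4].

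The relaxed form of the iteration and the monotonicity of $T$ are due to [4] and are rederived below. The role of relaxation factors in $(0,2)$ is familiar from the theory of Fejér monotone sequences [1], and the final compactness step is that of Edelstein [6]. No result from these works is assumed.

Section 2 derives the required properties of minimizers from a single inequality. Section 3 describes the iteration and proves its convergence, and section 4 gives an example. Appendix A, which is independent of the rest, contains a direct proof of the other convergence theorem of [4] for an algorithm, namely that for the semismooth Newton method.

## 2. Properties of minimizers

For $\alpha>0$, the functional $\mathcal J_\alpha$ is continuous, coercive, and strictly convex, and so it has exactly one minimizer $x_\alpha$. We write

$$
\varphi(\alpha)=\|Kx_\alpha-y^\delta\|_{L^1},\qquad
\psi(\alpha)=\tfrac12\|x_\alpha\|_{L^2}^2,\qquad
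F(\alpha)=\varphi(\alpha)+\alpha\psi(\alpha).
$$

The monotonicity, continuity, and differentiability assertions in the next lemma are known; see [4, Thm. 2.2] and [11].

**Lemma 2.1.** *The functions $\varphi$ and $\psi$ are continuous on $(0,\infty)$, $\varphi$ is nondecreasing, and $\psi$ is nonincreasing and vanishes either everywhere or nowhere. Moreover, $F'=\psi$, and*

$$
\varphi(\alpha)+2\alpha\psi(\alpha)\le\|y^\delta\|_{L^1}\qquad\text{for all }\alpha>0. \tag{2.1}
$$

*Proof.* Put $\nu_\alpha=\|x_\alpha\|_{L^2}$. For $x\in L^2$, we compare $x_\alpha$ with $x_\alpha+t(x-x_\alpha)$, use the convexity of the $L^1$ term, divide by $t$, and let $t\downarrow0$. This gives

$$
\|Kx-y^\delta\|_{L^1}-\varphi(\alpha)\ge\alpha\langle x_\alpha,x_\alpha-x\rangle\ge\alpha\nu_\alpha\bigl(\nu_\alpha-\|x\|_{L^2}\bigr).
$$

The choice $x=0$ yields (2.1). For $\gamma>\alpha$, the choice $x=x_\gamma$ and the same inequality with $\alpha$ and $\gamma$ exchanged yield

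$$
\alpha\nu_\alpha(\nu_\alpha-\nu_\gamma)\le\varphi(\gamma)-\varphi(\alpha)\le\gamma\nu_\gamma(\nu_\alpha-\nu_\gamma). \tag{2.2}
$$

Hence $(\gamma\nu_\gamma-\alpha\nu_\alpha)(\nu_\gamma-\nu_\alpha)\le0$, that is,

$$
\frac\alpha\gamma\,\nu_\alpha\le\nu_\gamma\le\nu_\alpha .
$$

This proves the assertions on $\psi$, and those on $\varphi$ then follow from (2.2). Finally, $F(\gamma)\le\mathcal J_\gamma(x_\alpha)$ and $F(\alpha)\le\mathcal J_\alpha(x_\gamma)$ place $(F(\gamma)-F(\alpha))/(\gamma-\alpha)$ between $\psi(\gamma)$ and $\psi(\alpha)$. Thus $F'=\psi$. ∎

## 3. Adaptive choice of the regularization parameter

### 3.1. Balancing principle

Fix $\sigma>1$. The balancing principle asks for a positive zero of the residual

$$
r(\alpha)=\alpha\psi(\alpha)-(\sigma-1)\varphi(\alpha)=F(\alpha)-\sigma\varphi(\alpha).
$$

As in [4], a zero $\alpha^*>0$ is called a *regular attractor* if, for some $\varepsilon\in(0,\alpha^*]$,

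$$
r<0\ \text{ on }(\alpha^*-\varepsilon,\alpha^*),\qquad r>0\ \text{ on }(\alpha^*,\alpha^*+\varepsilon). \tag{3.1}
$$

### 3.2. Model function and fixed point iteration

Fix $b\ge\|y^\delta\|_{L^1}$. Given $\alpha_k$, Algorithm 2 of [4] fits the model $m_k(\alpha)=b+s_k/(t_k+\alpha)$ to $F$ and $F'=\psi$ at $\alpha_k$, and then solves $m_k(\alpha_{k+1})=\sigma\varphi(\alpha_k)$. Explicitly,

$$
s_k=-\frac{(b-F(\alpha_k))^2}{\psi(\alpha_k)},\qquad
t_k=\frac{b-F(\alpha_k)}{\psi(\alpha_k)}-\alpha_k,\qquad
\alpha_{k+1}=\frac{s_k}{\sigma\varphi(\alpha_k)-b}-t_k. \tag{3.2}
$$

This step is well defined if $\psi$, $b-F$, and $b-\sigma\varphi$ are positive at $\alpha_k$. Substituting $s_k$ and $t_k$, we obtain $\alpha_{k+1}=G(\alpha_k)$, where

$$
G(\alpha)=\alpha+\frac{b-F(\alpha)}{\psi(\alpha)}\left(\frac{b-F(\alpha)}{b-\sigma\varphi(\alpha)}-1\right)
=\alpha-\omega(\alpha)\bigl(\alpha-T(\alpha)\bigr) \tag{3.3}
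$$

and

$$
\omega=\frac{b-F}{b-\sigma\varphi},\qquad T=(\sigma-1)\frac{\varphi}{\psi},\qquad \alpha-T(\alpha)=\frac{r(\alpha)}{\psi(\alpha)}.
$$

**Theorem 3.1.** *Let $\sigma>1$ and $b\ge\|y^\delta\|_{L^1}$. Let $\alpha^*$ be a regular attractor, let $\varepsilon\in(0,\alpha^*]$ be any number for which (3.1) holds, and set $I=(\alpha^*-\varepsilon,\alpha^*+\varepsilon)$. Then for every $\alpha_0\in I$, the iteration (3.2) is well defined, remains in $I$, and converges to $\alpha^*$. Furthermore, $|\alpha_{k+1}-\alpha^*|<|\alpha_k-\alpha^*|$ whenever $\alpha_k\ne\alpha^*$.*

Theorem 4.3 of [4] is the case in which $r(\alpha_0)<0$ and $\alpha_0$ is sufficiently close to $\alpha^*$.

### 3.3. Convergence of the iteration

*Proof of Theorem 3.1.* Since $r$ takes a positive value, so does $\psi$. By Lemma 2.1, $\psi$ is therefore positive everywhere, and $T$ is continuous and nondecreasing. Also $T(\alpha^*)=\alpha^*$.

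Let $\alpha\in I$ and $\gamma=\max(\alpha,\alpha^*)$. Then $r(\gamma)\ge0$, and the monotonicity of $\varphi$ and (2.1) give

$$
(2\sigma-1)\varphi(\alpha)\le(2\sigma-1)\varphi(\gamma)\le\varphi(\gamma)+2\gamma\psi(\gamma)\le b .
$$

Rearranging and using (2.1) once more, we find

$$
2\bigl(b-\sigma\varphi(\alpha)\bigr)\ge b-\varphi(\alpha)>b-F(\alpha)\ge\alpha\psi(\alpha)>0 .
$$

Thus $G$ is well defined and continuous on $I$, and $0<\omega<2$ there.

We have $G(\alpha^*)=\alpha^*$. For $\alpha\in I\setminus\{\alpha^*\}$, set

$$
\theta(\alpha)=\frac{r(\alpha)}{\psi(\alpha)(\alpha-\alpha^*)}=1-\frac{T(\alpha)-T(\alpha^*)}{\alpha-\alpha^*}.
$$

The first expression is positive by (3.1), and the second is at most $1$ because $T$ is nondecreasing. Hence (3.3) becomes

$$
G(\alpha)-\alpha^*=\bigl(1-\omega(\alpha)\theta(\alpha)\bigr)(\alpha-\alpha^*),\qquad 0<\omega(\alpha)\theta(\alpha)<2, \tag{3.4}
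$$

and so $|G(\alpha)-\alpha^*|<|\alpha-\alpha^*|$.

Consequently, the iterates remain in $I$, and $|\alpha_k-\alpha^*|$ decreases to some $\ell<\varepsilon$. Let $\bar\alpha\in I$ be a cluster point of the iterates. By continuity, $|G(\bar\alpha)-\alpha^*|=\ell=|\bar\alpha-\alpha^*|$. In view of (3.4), this forces $\bar\alpha=\alpha^*$, and hence $\ell=0$. ∎

*Remark 3.2.* The quadratic penalty enters only through Lemma 2.1. For another Tikhonov functional, suppose that $\varphi\ge0$ is continuous and nondecreasing, that $\psi>0$ is continuous and nonincreasing, and that $b>F(\alpha^*)$. Then $\omega(\alpha^*)=1$, so $0<\omega<2$ on $I$ after $\varepsilon$ has been reduced. The last two paragraphs of the proof apply unchanged and give local convergence.

## 4. Example

The following example shows that overshooting does occur, and that $I$ cannot be replaced by an arbitrary interval on which $r$ has the sign of $\alpha-\alpha^*$. For $0<a<1$, take

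$$
\Omega=(0,2),\qquad Kx=\chi_{(0,1)}x,\qquad y^\delta=\chi_{(0,1)}+\tfrac a2\chi_{(1,2)},\qquad \sigma=2,\qquad b=\|y^\delta\|_{L^1}=1+\tfrac a2 .
$$

Pointwise minimization gives $x_\alpha=\min(1,1/\alpha)\chi_{(0,1)}$, and therefore

$$
r(\alpha)=\begin{cases}\dfrac{\alpha-a}{2},&\alpha\le1,\\[2mm]\dfrac{3}{2\alpha}-1-\dfrac a2,&\alpha\ge1,\end{cases}
\qquad
G(\alpha)=\begin{cases}a+\dfrac{(a-\alpha)^2}{2-a},&\alpha\le1,\\[2mm]\dfrac{\alpha}{4-(2+a)\alpha},&\alpha\ge1,\ \alpha\ne\frac4{2+a}.\end{cases}
$$

The point $\alpha^*=a$ is a regular attractor, and $r$ has the sign of $\alpha-a$ on all of $(0,3/(2+a))$. Every starting value $\alpha_0<a$ overshoots, since $G(\alpha_0)>a$. For $a=0.9$ and $\alpha_0=0.1$, we obtain $\alpha_1=163/110>4/(2+a)$. Then $\alpha_2<0$, and the iteration breaks down.

## 5. Conclusion

Near a regular attractor, the convergence of the model function iteration rests on two bounds. The monotonicity of $T$ gives $\theta\le1$, and the comparison of $x_\alpha$ with zero gives $\omega<2$. Together with the sign condition, they make the error decrease whether or not a step overshoots.

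## Appendix A. Convergence of the semismooth Newton method

For completeness, we also prove [4, Thm. 3.5]. The argument is the norm gap argument of [8, 13], written out for this equation so that no theory of Newton derivatives is needed. We claim no new idea here.

Let $\alpha,\beta,c>0$. As in [4], assume that $K^*$ does not annihilate the nonzero constants. We take $\Omega$ to be Lipschitz, so that the Poincaré inequality and an embedding $H^1\hookrightarrow L^q$ with $q>2$ are available; [4] uses these implicitly. The form

$$
B(u,v)=\tfrac1\alpha\langle K^*u,K^*v\rangle+\beta\langle\nabla u,\nabla v\rangle
$$

is coercive on $H^1$. This follows from the Poincaré inequality, because the mean value $\bar u$ satisfies $|\bar u|\,\|K^*1\|_{L^2}\le\|K^*u\|_{L^2}+\|K\|\,\|u-\bar u\|_{L^2}$.

For $p\in H^1$, define

$$
L_p(u)=\chi_{\{p>1\}}(u-1)+\chi_{\{p<-1\}}(u+1).
$$

The solution $p_c$ of the regularized dual problem [4, (3.1)] and the Newton iterates [4, (3.7)] are given by

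$$
B(p_c,v)+c\langle L_{p_c}(p_c),v\rangle=\langle y^\delta,v\rangle,\qquad
B(p^{k+1},v)+c\langle L_{p^k}(p^{k+1}),v\rangle=\langle y^\delta,v\rangle \tag{A.1}
$$

for all $v\in H^1$. The first equation is the optimality condition of a continuous, coercive, strictly convex functional, and the second is covered by the Lax–Milgram theorem. Both are therefore uniquely solvable.

**Theorem A.1.** *Under these assumptions, if $\|p^0-p_c\|_{H^1}$ is small enough, then $p^k\to p_c$ superlinearly in $H^1$.*

*Proof.* Put $e^k=p^k-p_c$. Subtracting the equations in (A.1) and testing with $e^{k+1}$ gives $B(e^{k+1},e^{k+1})\le c\langle\rho,e^{k+1}\rangle$, where

$$
\rho=\bigl(\chi_{\{p_c>1\}}-\chi_{\{p^k>1\}}\bigr)(p_c-1)+\bigl(\chi_{\{p_c<-1\}}-\chi_{\{p^k<-1\}}\bigr)(p_c+1).
$$

The first summand vanishes unless $0<|p_c-1|\le|e^k|$, and the second vanishes unless $0<|p_c+1|\le|e^k|$. Hence $|\rho|\le2|e^k|\chi_{S(e^k)}$, where

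$$
S(e)=\{0<|p_c-1|\le|e|\}\cup\{0<|p_c+1|\le|e|\}.
$$

Coercivity, Hölder's inequality, and the embedding yield

$$
\|e^{k+1}\|_{H^1}\le C\,|S(e^k)|^{1/2-1/q}\,\|e^k\|_{H^1}, \tag{A.2}
$$

with $C$ independent of the iterates.

For every constant $\eta>0$, Chebyshev's inequality gives $|S(e)|\le|S(\eta)|+\eta^{-2}\|e\|_{L^2}^2$. The sets $S(\eta)$ decrease to the empty set as $\eta\downarrow0$, so $|S(e)|\to0$ as $\|e\|_{H^1}\to0$. Thus the factor multiplying $\|e^k\|_{H^1}$ in (A.2) is at most $1/2$ on a small ball around $p_c$. Iterates starting in this ball converge to $p_c$, and the factor then tends to zero. ∎
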